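# Evolutionary Spectra: Beyond Transfer Functions of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evolutionary spectrum of a locally stationary process is the squared modulus of a transfer function. Neumann and von Sachs showed that it can be estimated at nearly the white noise rate if the transfer function, including its phase, has bounded variation. We ask how rough the transfer function may be, and find the exact minimax rate over anisotropic Hölder classes when it has only bounded $p$-variation in time. The white noise rate holds for all degrees of smoothness if and only if $p\le4$. No regularity of the phase in frequency is needed, and fourth moments suffice.

For $p>4$ two new rates appear. They are caused by pairs of transfer functions with different moduli which generate exactly the same Gaussian series. Wherever these rates dominate, estimators which are linear in the periodogram lose a power of the sample size. The optimal rate is attained by cutting back the *large* wavelet coefficients.

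## 1 Introduction

Spectral analysis of nonstationary series usually starts from the representation of Priestley [Pr65], in the rescaled form due to Dahlhaus [Da97]:

$$X_t=\int_\Pi A(t/T,\omega)\,e^{i\omega t}\,d\xi(\omega),\qquad t=1,\dots,T. \tag{1}$$

Here $\Pi=[-\pi,\pi]$ is regarded as a circle, and the variables $\varepsilon_t=(2\pi)^{-1/2}\int e^{i\omega t}d\xi(\omega)$ are real, centered and orthonormal. The object of interest is the *evolutionary spectrum* $f(u,\omega)=|A(u,\omega)|^2$ on $[0,1]\times\Pi$.

Suppose that $f$ has smoothness $m_1$ in time and $m_2$ in frequency. In [NvS95] and [NvS97], Neumann and von Sachs constructed a wavelet estimator which attains, up to a logarithm, the rate $T^{-\vartheta}$ of the Gaussian white noise model, where

$$\vartheta=\frac{2m_1m_2}{2m_1m_2+m_1+m_2}.$$

Besides smoothness of $f$, they require that $A$ have bounded variation and summable Fourier coefficients, together with cumulant bounds of all orders. Bounded variation in time is also the basic assumption of Dahlhaus and Polonik [DP09]. For smooth Gaussian models, Butucea, Meister and Rohde [BMR24] proved asymptotic equivalence to white noise.

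A condition on $A$ is of a different nature from a condition on $f$, because it restricts the *phase* of $A$. In a stationary Gaussian series the phase has no effect on the observations. In (1) it is an infinite-dimensional nuisance parameter. It cannot be left free, since the representation (1) is far from unique; see [Pr65] and [MH89], and [Da96] for asymptotic uniqueness under smoothness of $A$. How much regularity of the phase is really needed, and what is the price of having less?

To make this precise, let $V_p(a)=\sup(\sum_l|a(u_l)-a(u_{l-1})|^p)^{1/p}$, where the supremum is over all partitions of $[0,1]$. We fix $p\ge1$, $m_1\ge1/p$, $m_2>0$ and $L>1$, put $R_i=\lfloor m_i\rfloor+1$, and assume:

**(A1)** $\operatorname{var}(\sum a_{st}\varepsilon_s\varepsilon_t)\le\kappa\sum a_{st}^2$ for all finite real arrays $(a_{st})$.

**(A2)** $A$ is measurable, $A(u,-\omega)=\overline{A(u,\omega)}$, and $\sup_\omega V_p(A(\cdot,\omega))\le L$.

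**(A3)** $f=|A|^2$ is continuous and bounded by $L$. For $i=1,2$, its differences of order $R_i$ and step $h$ in the $i$-th variable are bounded by $L|h|^{m_i}$.

Condition (A1) holds for independent $\varepsilon_t$ with bounded fourth moments. It also holds if $\xi$ has a bounded fourth order cumulant spectrum, as in [NvS95, Definition 3.4], by the Cauchy–Schwarz inequality applied to the cumulant term. Condition (A3) describes an anisotropic Hölder–Zygmund ball. The restriction $m_1\ge1/p$ prevents (A2) from imposing additional smoothness on $f$.

Let $\mathcal A_p$ be the class of all $A$ satisfying (A2) and (A3). We define

$$\vartheta_d=\frac{4m_2}{pm_2+2},\qquad \vartheta_s=\frac{2(2m_2+1)}{p(m_2+1)},\qquad \vartheta_{\rm lin}=\frac{8m_2}{p(2m_2+1)},$$

and

$$\Delta_T=\big(T^{-\vartheta_d}+T^{-\vartheta_s}\big)\times\begin{cases}\log T,& p=4+2/m_2,\\ 1,&\text{otherwise.}\end{cases}$$

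An estimator is called *linear* if it has the form $w_0+\sum_{s,t}X_sX_t\,w_{st}$ with nonrandom $w_0,w_{st}\in L_2([0,1]\times\Pi)$. This includes all linear smoothers of segment periodograms and of the preperiodogram of [NvS95]. We write $\|\cdot\|$ for the $L_2$-norm.

**Theorem 1.1** *Let $\xi$ be Gaussian. Then, as $T\to\infty$,*

$$\text{(i)}\qquad \inf_{\widehat f}\ \sup_{A\in\mathcal A_p}E\|\widehat f-f\|^2\asymp T^{-\vartheta}+\Delta_T,$$

$$\text{(ii)}\qquad \inf_{\widehat f\ \rm linear}\ \sup_{A\in\mathcal A_p}E\|\widehat f-f\|^2\asymp T^{-\vartheta}+T^{-\vartheta_{\rm lin}}.$$

*The upper bounds hold for every $\xi$ satisfying (A1). The lower bounds hold already on the subclass where $|A(u,\omega)-A(v,\omega)|\le L|u-v|^{1/p}$.*

For $p\le4$, the three new exponents are at least $2m_2/(2m_2+1)>\vartheta$. On the other hand, $\vartheta_d<\vartheta$ if and only if $p>4+2/m_1$. Hence bounded 4-variation is the weakest condition in this scale which always guarantees the white noise rate.

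For $p>4$ we have $\vartheta_{\rm lin}<\min\{\vartheta_d,\vartheta_s\}$. The "dense" exponent $\vartheta_d$ is smaller than the "sparse" exponent $\vartheta_s$ exactly if $p<4+2/m_2$. For $m_1=m_2=2$, e.g., the minimax rate is $T^{-2/3}$ for $p<5$, $T^{-2/3}\log T$ for $p=5$, and $T^{-10/(3p)}$ for $p>5$. Linear estimators attain it only for $p\le24/5$. In the white noise model, a failure of linear methods under quadratic loss is a sign of inhomogeneous smoothness, cf. [DJ98]. Here it occurs over a Hölder ball.

Bounded $p$-variation was used for locally stationary series by Mies [Mi23], who estimates time integrals of functions of finitely many moments. The closest analog of Theorem 1.1 known to us is the result of Wang, Brown, Cai and Levine [WBCL08] on variance estimation in regression, where a mean of Hölder smoothness $\alpha$ adds $n^{-4\alpha}$ to the risk. In both problems the nuisance enters at second order, which explains the number 4. However, the corresponding guess $T^{-4/p}$ is too optimistic here, because the phase can transport spectral mass and concentrate it.

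In Section 2 we describe this transport and derive the lower bounds. In Section 3 we show that it can seriously affect only a limited number of wavelet coefficients, which leads to the optimal estimator. Throughout we write

$$m=m_2,\qquad \gamma=2/p .$$

The sample size is sufficiently large, and $c,C$ are positive constants depending only on $p,m_1,m_2,L,\kappa$. We fix an even $C^\infty$ probability density $\chi$ supported on $[-1,1]$.

## 2 Non-uniqueness of the spectrum and lower bounds

### 2.1 Phase modulation of white noise

The covariances in (1) are

$$\Sigma_A(s,t)=\int_\Pi A(s/T,\omega)\overline{A(t/T,\omega)}\,e^{i\omega(s-t)}d\omega .$$

We use the classical sideband expansion of a modulated carrier, $e^{ib\cos x}=\sum_{z\in\mathbb Z}i^zJ_z(b)e^{izx}$. The Bessel functions $J_z$ satisfy

$$\sum_zJ_z(b)^2=1,\qquad\sum_zz^2J_z(b)^2=b^2/2,\qquad J_1(b)\ge b/4\quad(0<b\le1). \tag{2}$$

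The idea is to modulate each frequency at its own speed, so that its first sideband lands at a prescribed place.

For $l=0,\dots,n$, let $M_l=2^l$ and $b_l\in(0,1]$. Let $\langle\omega\rangle_l$ denote $\omega$ minus the nearest point of $(2\pi/M_l)\mathbb Z$. We take independent random variables $\Omega,Y_l,Z_l$, where $\Omega$ is uniform on $\Pi$, $Y_l$ is symmetric with $|Y_l|\le\pi/M_l$, and $P(Z_l=z)=J_z(b_l)^2$. Put

$$W=\Omega+\sum_{l=0}^nZ_l\,\big(Y_l-\langle\Omega\rangle_l\big).$$

**Lemma 2.1** *For every $T$ there is a measurable $A$ with $A(u,-\omega)=\overline{A(u,\omega)}$ and $|A|\equiv1$ such that $\Sigma_A(s,t)=2\pi E\,e^{i(s-t)W}$ for $1\le s,t\le T$, and*

$$|A(u,\omega)-A(v,\omega)|\le2\pi\sum_lb_l\min\{1,\,T|u-v|/M_l\}. \tag{3}$$

*Proof.* For $\zeta=(y_l,\varphi_l)_{l\le n}$ with $|y_l|\le\pi/M_l$ and $\varphi_l\in\Pi$, the function

$$A_\zeta(u,\omega)=\exp\Big\{i\sum_lb_l\cos\big((y_l-\langle\omega\rangle_l)Tu+\varphi_l\big)\Big\}$$

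satisfies (3). Let $G(\omega,\zeta)$ be the $T\times T$ matrix with entries $2\operatorname{Re}\{A_\zeta(s/T,\omega)\overline{A_\zeta(t/T,\omega)}e^{i\omega(s-t)}\}$.

First we choose $\zeta$ at random, with $y_l=Y_l$ and independent uniform $\varphi_l$. The average of $e^{ib\cos(xs+\varphi)-ib\cos(xt+\varphi)}$ over $\varphi$ equals $\sum_zJ_z(b)^2e^{izx(s-t)}$. Moreover, $W$ changes sign if $\Omega$ and all $Y_l$ do. Therefore

$$E\int_0^\pi G(\omega,\zeta)\,d\omega=\big(2\pi E\,e^{i(s-t)W}\big)_{s,t}. \tag{4}$$

Now we remove the randomization by the device of [DWW51]. Consider the set of all matrices $\int_0^\pi G(\omega,\zeta(\omega))d\omega$, where $\zeta(\cdot)$ is measurable. By Lyapunov's theorem, a finite-dimensional atomless vector measure has convex range. Applied to the measure with density $G(\omega,\zeta_1(\omega))-G(\omega,\zeta_2(\omega))$, this shows that our set is convex.

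A convex set in finite dimensions contains the mean of every bounded random vector with values in it. Hence the matrix (4) is attained by some $\zeta(\cdot)$. We set $A(u,\omega)=A_{\zeta(\omega)}(u,\omega)$ for $0<\omega<\pi$, extend by conjugation, and put $A=1$ at $\omega=0,\pm\pi$. ∎

**Remark 2.1** For $n=0$ we have $W=(1-Z_0)\Omega+Z_0Y_0$, which is uniform modulo $2\pi$ unless $Z_0=1$. Let $b_0=T^{-1/p}/(2\pi)$. Then, for *every* symmetric probability measure $\nu$ on $\Pi$, some $A\in\mathcal A_p$ with $f\equiv1$ generates the covariances of the stationary series with spectral measure

$$(1-\eta)\,d\omega+2\pi\eta\,\nu(d\omega),\qquad\eta=J_1(b_0)^2\asymp T^{-\gamma}. \tag{5}$$

In particular, a flat evolutionary spectrum is compatible with spectral lines.

### 2.2 Two spectra for one process

**Theorem 2.2** *Let $p>4$. There are $A_0,A_1\in\mathcal A_p$, depending on $T$, such that $|A_0|\equiv1$, $A_1$ does not depend on time, and*

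$$\Sigma_{A_0}=\Sigma_{A_1},\qquad\big\||A_0|^2-|A_1|^2\big\|^2\ge c\,\Delta_T .$$

*Proof.* With a small constant $c_0$, put

$$b_l=c_0(M_l/T)^{1/p},\qquad K_l=(T^\gamma M_l^{1-\gamma})^{1/(m+1)},\qquad\text{so that}\quad b_l^2K_l^{m+1}/M_l=c_0^2. \tag{6}$$

The $K_l$ increase and the ratios $K_l/M_l$ decrease geometrically. Let $n$ be the last index with $K_n\ge DM_n$, where $D\ge1$ is a large constant. Then $M_n\asymp K_n\asymp T^{\gamma/(m+\gamma)}$.

Let $Y_l$ have density $K_l\chi(K_l\,\cdot)$, and take $A_0$ from Lemma 2.1. Splitting the sum in (3) at $M_l=T|u-v|$ gives $|A_0(u,\omega)-A_0(v,\omega)|\le Cc_0|u-v|^{1/p}$. Hence $A_0\in\mathcal A_p$.

Let $g/(2\pi)$ be the density of $W$ modulo $2\pi$, and put $A_1=\sqrt g$. Then $g$ is even and $\Sigma_{A_1}=\Sigma_{A_0}$. It remains to show that $g$ satisfies (A3) and is far from 1.

We write $g=P(Z_0=\dots=Z_n=0)+\sum_lg_l$, where $g_l$ is the contribution of the event that $l$ is the first index with $Z_l\ne0$. By (2), this event has probability at most $b_l^2/2$. On this event we condition on all the $Z$'s and on $Y_{l'}$, $l'>l$.

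Then $W-Z_lY_l$ equals $\Omega$ plus a $2\pi/M_l$-periodic function of $\Omega$. Its law on the circle is thus invariant under rotation by $2\pi/M_l$. The periodic extension of this law gives mass at most $h+1/M_l$ to any interval of length $h$. The independent summand $Z_lY_l$ has density $K'\chi(K'\cdot)$ with $K'=K_l/|Z_l|\le K_l$. The $r$-th derivative of the convolution is therefore bounded by $CK'^{\,r+1}(1/K'+1/M_l)\le CK_l^{r+1}/M_l$. By (6),

$$\|g_l^{(r)}\|_\infty\le Cc_0^2K_l^{r-m},\qquad 0\le r\le R_2 .$$

Consequently $g\le1+Cc_0^2$, and the differences of $g$ of order $R_2$ are bounded by

$$Cc_0^2\sum_lK_l^{-m}\min\{1,(K_l|h|)^{R_2}\}\le Cc_0^2|h|^m .$$

Hence $A_1\in\mathcal A_p$ for small $c_0$.

We may assume that $\sum b_l^2\le Cb_n^2\le1$. By (2), the event that $Z_l=1$ and all other $Z$'s vanish then has probability at least $b_l^2/32$. On this event, $W$ is a uniformly chosen lattice point plus $Y_l$. It has density $H_l/(2\pi)$ on the circle, where

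$$H_l(\omega)=\frac{2\pi}{M_l}\sum_{k\in\mathbb Z}K_l\,\chi\big(K_l(\omega-2\pi k/M_l)\big),\qquad\|H_l\|^2\asymp K_l/M_l .$$

Thus $g-1+\sum b_l^2\ge\sum b_l^2H_l/32$. Since the $H_l$ are nonnegative, we obtain

$$\|g-1\|\ge c\Big(\sum_{l\le n}b_l^4K_l/M_l\Big)^{1/2}-Cb_n^2 ,$$

with $c,C$ independent of $D$. As $K_n/M_n\ge D$, the last term can be absorbed if $D$ is large. By (6),

$$\|g-1\|^2\ge c\sum_{l=0}^nM_lK_l^{-2m-1}.$$

This is a geometric sum. Its first term is $T^{-\vartheta_s}$ and its last term is of order $T^{-\vartheta_d}$. If $p=4+2/m$, all its $n+1\asymp\log T$ terms are equal. ∎

For Gaussian $\xi$, the functions $A_0$ and $A_1$ give the same distribution. Every estimator thus has risk at least $c\Delta_T$ at one of them.

### 2.3 An explicit example which is smooth in frequency

Lemma 2.1 gives no control of $A$ as a function of $\omega$. The following example shows that neither the threshold $p=4$ nor the exponent $\vartheta_d$ is due to this irregularity.

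Let $K\le T$ be a positive integer and $0<b\le1/2$. Put $\tau(x)=b\sin x$, $\sigma(x)=b\sin2x$, $\varrho=\tan\sigma\,\tan\tau$ and $\varsigma(u)=(-1)^{\lfloor uT/K\rfloor}$. We define

$$A_\pm(u,\omega)=\big(1\pm\varrho(K\omega)\big)^{1/2}\exp\Big\{\tfrac i2\,\varsigma(u)\big(\tau(K\omega)\pm\sigma(K\omega)\big)\Big\}.$$

**Lemma 2.3** *We have $\Sigma_{A_+}=\Sigma_{A_-}$, whereas $\||A_+|^2-|A_-|^2\|^2\asymp b^4$.*

*Proof.* The second assertion is clear. By periodicity in $\omega$, both covariances vanish unless $s-t=Kd$ with an integer $d$. In that case $\varsigma(s/T)=(-1)^d\varsigma(t/T)$. The shift $x\mapsto x+\pi$ leaves $\sigma$ unchanged and changes the signs of $\tau$ and $\varrho$.

For even $d$, the covariance is $\int(1\pm\varrho)e^{idx}dx=\int e^{idx}dx$. For odd $d$ and $\varsigma(s/T)=1$, it is $\int(1\pm\varrho)e^{i(\tau\pm\sigma)}e^{idx}dx$. Only the part of $(1\pm\varrho)e^{i(\tau\pm\sigma)}$ which changes sign under the shift contributes. This part is

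$$e^{\pm i\sigma}(i\sin\tau\pm\varrho\cos\tau)=i\,\frac{\sin\tau}{\cos\sigma},$$

for both signs. If $\varsigma(s/T)=-1$, it is replaced by its conjugate. ∎

As a function of $u$, $A_\pm$ has at most $T/K$ jumps of size at most $3b$, so that $V_p\le3b(T/K)^{1/p}$. The differences of $\varrho(K\,\cdot)$ in (A3) are at most $Cb^2K^m|h|^m$.

With $K=\lceil T^{2/(pm+2)}\rceil$ and $b=c_0K^{-m/2}$, we therefore get $A_\pm\in\mathcal A_p$ and a squared distance of order $T^{-\vartheta_d}$. Uniformly in $T$ and $u$, these functions have summable Fourier coefficients and Hölder smoothness $m/2$ in $\omega$.

With $K=1$ and $b=c_0T^{-1/p}$, every derivative in $\omega$ is uniformly bounded, and the squared distance is of order $T^{-4/p}$. For $p>4$ and large $m_1,m_2$, this still excludes the rate $T^{-\vartheta}$.

### 2.4 The white noise bound

We now verify the lower bound $cT^{-\vartheta}$ within model (1). Let $M=\lfloor T^{\vartheta/(2m_1)}\rfloor$, $K=\lfloor T^{\vartheta/(2m)}\rfloor$, $N=T/M$ and $a=c_0T^{-\vartheta/2}$. Note that $N/K\asymp T^\vartheta$. For $\theta\in\{-1,1\}^{M\times K}$ put

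$$A_\theta(u,\omega)=1+a\sum_{i,k}\theta_{ik}\,\chi(2Mu-2i+1)\,\chi(2K|\omega|/\pi-2k+1).$$

Since $m_1\ge1/p$, these functions are $1/p$-Hölder in time with constant $Cc_0$, and they belong to $\mathcal A_p$ for small $c_0$.

Define $S_\theta:\mathbb C^T\to L_2(\Pi)$ by $S_\theta x=(2\pi)^{-1/2}\sum_tx_tA_\theta(t/T,\omega)e^{-i\omega t}$. Then $\Sigma_{A_\theta}=2\pi S_\theta^*S_\theta$. Writing $\widehat x$ for the isometric Fourier transform, we have

$$S_\theta x=\widehat x+a\sum_iG_i\,\widehat{x^{(i)}},\qquad x^{(i)}_t=\chi(2Mt/T-2i+1)\,x_t,$$

with functions satisfying $|G_i|\le C$ and $|G_i'|\le CK\le CN$. Let $y^{(i)}$ be the sequence with transform $G_i\widehat{x^{(i)}}$. Parseval's identity, applied to this product and its derivative, gives

$$\sum_t\big(1+(t/N-i)^2\big)|y^{(i)}_t|^2\le C\|x^{(i)}\|^2 .$$

The reciprocals of these weights have a bounded sum over $i$. Hence $\|\sum_iy^{(i)}\|\le C\|x\|$ by the Cauchy–Schwarz inequality. It follows that the eigenvalues of $\Sigma_{A_\theta}$ are bounded away from zero and infinity.

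Changing one coordinate of $\theta$ changes $S_\theta$, and hence $\Sigma_{A_\theta}$, by at most $Ca(N/K)^{1/2}\le Cc_0$ in Hilbert–Schmidt norm. The corresponding Kullback–Leibler divergence is thus at most $Cc_0^2$. The spectrum changes on one of $MK$ disjoint cells, by at least $ca^2/(MK)$ in squared norm. Assouad's lemma ([Ts09], Theorem 2.12) gives a risk of at least $ca^2\asymp T^{-\vartheta}$.

Together with Theorem 2.2, and since $\Delta_T=o(T^{-\vartheta})$ for $p\le4$, this proves the lower bound in Theorem 1.1(i).

### 2.5 Linear estimators

Let $\widehat f$ be linear, with maximal risk $\mathcal R$. Consider Toeplitz covariance matrices with variance $2\pi$ and covariance $\pi a_k$ at lag $k\ge1$. For these, $E\widehat f=\Phi_0+\sum_ka_k\Phi_k$ with fixed functions $\Phi_k$, which vanish for $k\ge T$. The bias is always at most $\mathcal R^{1/2}$ in norm, and $A\equiv1$ gives $\|\Phi_0-1\|\le\mathcal R^{1/2}$.

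The stationary spectra $1+c_0k^{-m}\cos k\omega$ satisfy (A3). They give $\|\Phi_k-\cos k\omega\|\le2\mathcal R^{1/2}k^m/c_0$. Hence $\|\Phi_k\|\ge1$ for $1\le k\le c\mathcal R^{-1/(2m)}$.

Next we use (5), where $\nu$ has mass $1/2$ at each of $\pm y$. Here $f\equiv1$ but $a_k=2\eta\cos ky$, so that $\|2\eta\sum_k\cos(ky)\Phi_k\|^2\le4\mathcal R$. Averaging over $y\in[0,\pi]$, we obtain

$$\eta^2\big\lfloor c\mathcal R^{-1/(2m)}\big\rfloor\le\eta^2\sum_{k\ge1}\|\Phi_k\|^2\le2\mathcal R .$$

Thus $\mathcal R\ge c\eta^{4m/(2m+1)}\asymp T^{-\vartheta_{\rm lin}}$. With Section 2.4, this proves the lower bound in Theorem 1.1(ii).

## 3 Estimation by clipped wavelet coefficients

In this section $\xi$ only satisfies (A1). We may assume $p>4$, i.e. $\gamma<1/2$. Indeed, the classes $\mathcal A_p$ increase with $p$, and for $p$ slightly above 4 we still have $\min\{\vartheta_d,\vartheta_s,\vartheta_{\rm lin}\}>\vartheta$.

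### 3.1 The estimator

Choose powers of two $N\asymp T^{1-\vartheta/(2m_1)}$ and $2^{j^*}\asymp T^{\vartheta/(2m)}$, so that $2^{j^*}/N\asymp T^{-\vartheta}$. As in [vSS96], we start from segment periodograms. For the segments $\mathcal T_i=\{(i-1)N+1,\dots,iN\}$, $1\le i\le M=\lfloor T/N\rfloor$, let

$$I_i(\lambda)=\frac1{2\pi N}\Big|\sum_{t\in\mathcal T_i}X_te^{-i\lambda t}\Big|^2,\qquad f_i(\lambda)=\frac1N\sum_{t\in\mathcal T_i}f(t/T,\lambda).$$

Let $\{\psi_{jk}\}_{j\ge0}$ be the periodized Meyer basis of $L_2(\Pi)$, see [Me92]. We count the constant function as an additional member of level 0. With $K=2^j$ and $\omega_k=2\pi k/K$, we have

$$|\psi_{jk}(\omega)|+K^{-1}|\psi_{jk}'(\omega)|\le CK^{1/2}w_k(\omega),\qquad w_k(\omega)=(1+K|\omega-\omega_k|)^{-2}. \tag{7}$$

Distances are taken on the circle. Note that $\sum_kw_k\le C$ and $\int w_k\le C/K$.

The true and empirical coefficients are $\alpha_{ijk}=\int f_i\psi_{jk}$ and $\widetilde\alpha_{ijk}=\int I_i\psi_{jk}$. By (A3) and the usual coefficient bound in Hölder–Zygmund classes,

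$$|\alpha_{ijk}|\le\Gamma_j:=C_12^{-j(m+1/2)},\qquad C_1=C_1(m,L).$$

Hard and soft thresholding move a coefficient by at most the threshold, so small thresholds leave a spurious line as in (5) essentially intact. Instead we use

$$\widehat\alpha_{ijk}=\operatorname{sgn}(\widetilde\alpha_{ijk})\min\{|\widetilde\alpha_{ijk}|,\Gamma_j\},\qquad\widehat f_i=\sum_{j\le j^*}\sum_k\widehat\alpha_{ijk}\psi_{jk}.$$

The segments are combined by average interpolation, cf. [Do94]. For $u\in[0,1]$, take the $R_1$ consecutive segments nearest to $uT$. Choose weights $c_i(u)$, equal to zero for the other segments, such that

$$\sum_ic_i(u)\,\frac1N\sum_{t\in\mathcal T_i}P(t/T)=P(u)$$

for all polynomials $P$ of degree less than $R_1$.

These weights exist and are uniformly bounded. Indeed, in the variable $x=uT/N$, the segment means of a polynomial $Q$ are the values of $\bar Q(x)=N^{-1}\sum_{t=1}^NQ(x+t/N)$ at consecutive integers. The map $Q\mapsto\bar Q$ commutes with translations and is unitriangular in the monomial basis, with entries bounded uniformly in $N$. It remains to apply Lagrange interpolation.

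Our estimator is

$$\widehat f(u,\omega)=\sum_ic_i(u)\widehat f_i(\omega).$$

By Whitney's theorem (see [DL93]), $f(\cdot,\omega)$ is within $Ch^{m_1}$ of a polynomial of degree less than $R_1$ on each interval of length $h$. Hence $|\sum_ic_i(u)f_i-f(u,\cdot)|\le C(N/T)^{m_1}$. Each $c_i$ is supported on a set of length $O(1/M)$, and the omitted levels contribute $O(2^{-2mj^*})$. Therefore

$$E\|\widehat f-f\|^2\le CT^{-\vartheta}+C2^{-2mj^*}+\frac CM\sum_i\sum_{j\le j^*}\sum_kE(\widehat\alpha_{ijk}-\alpha_{ijk})^2. \tag{8}$$

### 3.2 Bias and variance of the empirical coefficients

By (5), the eigenvalues of $\Sigma_A$ are not uniformly bounded over $\mathcal A_p$. The usual variance bound for quadratic forms is therefore not available. We follow instead how far the energy of each frequency can travel.

We fix a segment and, where convenient, drop the index $i$. Let $v(\omega)$ be the $p$-th power of the $p$-variation of the finite sequence $(A(t/T,\omega))_{t\in\mathcal T_i}$, and put

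$$\delta(\omega)=\big(v(\omega)/N\big)^\gamma,\qquad\Lambda=\Big(\int\delta^{1/\gamma}\Big)^\gamma .$$

Further, let

$$B(\lambda,\omega)=(2\pi N)^{-1/2}\sum_{t\in\mathcal T_i}A(t/T,\omega)e^{i(\omega-\lambda)t},\qquad\mu_\omega(d\lambda)=|B(\lambda,\omega)|^2d\lambda .$$

Then $I_i(\lambda)=|\int B(\lambda,\omega)d\xi(\omega)|^2$, and $\mu_\omega$ has total mass $f_i(\omega)\le L$.

**Lemma 3.1** *For $0<r\le\pi$,*

$$\mu_\omega\{|\lambda-\omega|>r\}\le C\big((Nr)^{-1}+\delta(\omega)r^{-\gamma}\big).$$

*Proof.* Let $a_t=A(t/T,\omega)$ on the segment and $a_t=0$ elsewhere. For integers $s\ge1$,

$$\int|1-e^{is(\lambda-\omega)}|^2\mu_\omega(d\lambda)=\frac1N\sum_t|a_{t+s}-a_t|^2\le\frac{2Ls}N+\delta(\omega)s^\gamma .$$

Indeed, at most $2s$ terms have exactly one index in the segment. The increments with both indices in the segment form at most $s$ chains, so their $p$-th powers sum to at most $sv(\omega)$, and Hölder's inequality applies.

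We average over $s=1,\dots,n$ with $n=\lceil2\pi/r\rceil$. For $r\le|x|\le\pi$ we have $|n^{-1}\sum_{s\le n}\cos sx|\le\pi/(n|x|)\le1/2$. The averaged integrand is thus at least 1 on the set in question. ∎

Now we fix a level with $K=2^j\le N$, and write $\psi_k=\psi_{jk}$ and $\rho_k=(E(\widetilde\alpha_{ijk}-\alpha_{ijk})^2)^{1/2}$.

**Lemma 3.2** *The $n$-th largest of the numbers $\rho_k$ is at most*

$$C\big(N^{-1/2}(K/n)^{1/4}+\Lambda K^{1/2}n^{\gamma-1}\big).$$

*Proof.* Define

$$d_k=\Big(K\int w_k\delta^2\Big)^{1/2},\qquad F_k=\iint_{|\lambda-\omega|>1/K}|\psi_k(\lambda)|\,\mu_\omega(d\lambda)\,d\omega .$$

We first show that

$$\rho_k\le C\big(N^{-1/2}+K^{\gamma-1/2}d_k+F_k\big). \tag{9}$$

*(a) Bias.* The bias equals $\iint(\psi_k(\lambda)-\psi_k(\omega))\mu_\omega(d\lambda)d\omega$. By (7),

$$|\psi_k(\lambda)-\psi_k(\omega)|\le CK^{1/2}w_k(\omega)\min\{1,K|\lambda-\omega|\}+|\psi_k(\lambda)|\,1\{|\lambda-\omega|>1/K\}.$$

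Since $\mu_\omega$ has bounded mass, Lemma 3.1 remains true with $(Nr)^{-1/2}$ in place of $(Nr)^{-1}$. Hence

$$\int\min\{1,K|\lambda-\omega|\}\,\mu_\omega(d\lambda)=K\int_0^{1/K}\mu_\omega\{|\lambda-\omega|>r\}\,dr\le C\big((K/N)^{1/2}+\delta(\omega)K^\gamma\big).$$

As $K\int w_k\delta\le Cd_k$, the bias is bounded by the right-hand side of (9).

*(b) Variance.* We regard $B$ as an integral operator on $L_2(\Pi)$ and denote Schatten norms by $\|\cdot\|_{S_q}$. The empirical coefficient is a quadratic form in the $\varepsilon_t$, whose matrix is the real part of the matrix of $B^*\psi_kB$ in the Fourier basis. Condition (A1) extends to this form by truncation and Fatou's lemma. Its standard deviation is thus at most

$$\kappa^{1/2}\|B^*\psi_kB\|_{S_2}\le\kappa^{1/2}\big\||\psi_k|^{1/2}B\big\|_{S_4}^2 .$$

We split the kernel $|\psi_k(\lambda)|^{1/2}B(\lambda,\omega)$ according to the size of $|\lambda-\omega|$. The part with $|\lambda-\omega|>1/K$ has $S_4$-norm at most its $S_2$-norm, which is $F_k^{1/2}$. For dyadic $r$ with $1/N<r\le1/K$, let $B_r$ be the part with $r/2<|\lambda-\omega|\le r$. Let $B_{1/N}$ be the part with $|\lambda-\omega|\le1/N$.

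By (7) and Lemma 3.1, or by the bound on the total mass if $r=1/N$,

$$e_r(\omega):=\int|B_r(\lambda,\omega)|^2d\lambda\le CK^{1/2}w_k(\omega)\big((Nr)^{-1}+\delta(\omega)r^{-\gamma}\big).$$

The kernel of $B_r^*B_r$ vanishes for $|\omega-\omega'|>2r$, and its squared modulus is at most $e_r(\omega)e_r(\omega')$. Therefore

$$\|B_r\|_{S_4}^4\le4r\int e_r^2\le C\big(N^{-2}r^{-1}+r^{1-2\gamma}d_k^2\big).$$

We take fourth roots and sum over $r$. Since $\gamma<1/2$, the sum is at most $C(N^{-1/4}+K^{(2\gamma-1)/4}d_k^{1/2})$. Adding $F_k^{1/2}$ and squaring completes the proof of (9).

*(c) Sums over $n$ indices.* Let $S$ be any set of $n\le2K$ indices. By Jensen's inequality, $\sum_kd_k^{1/\gamma}\le CK\int\sum_kw_k\delta^{1/\gamma}\le CK\Lambda^{1/\gamma}$. Hölder's inequality then gives

$$K^{\gamma-1/2}\sum_{k\in S}d_k\le C\Lambda K^{2\gamma-1/2}n^{1-\gamma}\le C\Lambda K^{1/2}n^\gamma .$$

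For dyadic $r\in[1/K,\pi]$, let $\Theta_r(\omega)=\sup_{|\lambda-\omega|\le2r}\sum_{k\in S}w_k(\lambda)$. Then $\Theta_r\le C$. Each index contributes at most $Cr$ to the integral of $\Theta_r$, so that $\int\Theta_r\le C\min\{1,nr\}$. By Lemma 3.1 and Hölder's inequality,

$$\begin{aligned}\sum_{k\in S}F_k&\le CK^{1/2}\sum_r\int\Theta_r(\omega)\big((Nr)^{-1}+\delta(\omega)r^{-\gamma}\big)d\omega\\&\le CK^{1/2}\sum_r\Big(\frac{(nr)^{3/4}}{Nr}+\Lambda r^{-\gamma}\min\{1,nr\}^{1-\gamma}\Big)\\&\le C\big(N^{-1}K^{3/4}n^{3/4}+\Lambda K^{1/2}n^\gamma\big).\end{aligned}$$

In the last step we used $\gamma<1/2$ again. Since $K\le N$, we conclude from (9) that

$$\sum_{k\in S}\rho_k\le C\big(N^{-1/2}K^{1/4}n^{3/4}+\Lambda K^{1/2}n^\gamma\big).$$

Take for $S$ the indices of the $n$ largest $\rho_k$ and divide by $n$. ∎

### 3.3 The risk of the estimator

Clipping ensures $|\widehat\alpha_{ijk}-\alpha_{ijk}|\le\min\{|\widetilde\alpha_{ijk}-\alpha_{ijk}|,2\Gamma_j\}$. By Lemma 3.2,

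$$\sum_kE(\widehat\alpha_{ijk}-\alpha_{ijk})^2\le C\frac KN+C\sum_{n\le2K}\min\{\Lambda_i^2Kn^{2\gamma-2},\Gamma_j^2\}. \tag{10}$$

The first term contributes $O(2^{j^*}/N)=O(T^{-\vartheta})$ to (8).

Let $q=1/(1-\gamma)<2$. The sum on the right of (10) is bounded by a constant times each of

$$\Lambda_i^2K,\qquad(\Lambda_iK^{1/2})^q\,\Gamma_j^{2-q},\qquad K\Gamma_j^2 .$$

The middle bound follows by comparison with the integral over $n\in(0,\infty)$.

The segments are disjoint, so (A2) gives $\sum_iv_i(\omega)\le L^p$. Hence $M^{-1}\sum_i\Lambda_i^{1/\gamma}\le C/T$. Since $q<2<1/\gamma$, Jensen's inequality shows that the average over $i$ of the sum on the right of (10) is at most

$$C\min\big\{T^{-2\gamma}K,\ \ T^{-q\gamma}K^{q(m+1)-2m-1},\ \ K^{-2m}\big\}. \tag{11}$$

Put $K_s=T^{\gamma/(m+1)}$ and $K_d=T^{\gamma/(m+\gamma)}$. We sum (11) over the dyadic $K$ in three ranges.

- For $K\le K_s$ we use the first bound. The sum is $O(T^{-\vartheta_s})$.
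- For $K\ge K_d$ we use the third bound. The sum is $O(T^{-\vartheta_d})$.
- In between we use the second bound. It equals $T^{-\vartheta_s}$ at $K_s$ and $T^{-\vartheta_d}$ at $K_d$. Its exponent of $K$ vanishes exactly if $p=4+2/m$, and in that case we have $O(\log T)$ equal terms. Otherwise the sum is of the order of its largest term.

The total is $O(\Delta_T)$. By (8), this proves the upper bound in Theorem 1.1(i).

Without clipping the estimator is linear, and the first bound in (11) remains valid. For any $2^{j^*}\le N$, its risk is thus at most

$$C\big(T^{-\vartheta}+2^{-2mj^*}+2^{j^*}/N+T^{-2\gamma}2^{j^*}\big).$$

The choice $2^{j^*}\asymp\min\{T^{\vartheta/(2m)},T^{2\gamma/(2m+1)}\}$ gives $O(T^{-\vartheta}+T^{-\vartheta_{\rm lin}})$. This completes the proof of Theorem 1.1. ∎

**Remark 3.1**

(i) The clipped estimator does not depend on $p$, so it is rate optimal for all $p$ simultaneously. It does depend on $m_1$, $m_2$ and $L$. Adaptation to these parameters and inhomogeneous smoothness classes, both treated under bounded variation in [NvS97], are not considered here.

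(ii) By the upper bound, two spectra which belong to the same Gaussian law have squared distance $O(T^{-\vartheta}+\Delta_T)$. Hence Theorem 2.2 is sharp whenever $\Delta_T\ge T^{-\vartheta}$. In this range, even exact knowledge of the covariance matrix would not improve the minimax rate.

(iii) For $p<4+2/m_2$, Sections 2.3 and 2.4 show that the rate over $\mathcal A_p$ is unchanged if $A$ is also required to have Hölder smoothness $m_2/2$ in frequency. For larger $p$ we have not determined the rate under such a restriction.
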